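# Resilient Control under Denial-of-Service: The Exact Limit of Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear process whose sensor periodically sends a single noisy sample of a partial output over a channel subject to Denial-of-Service (DoS). We give an explicit condition on DoS frequency and duration that is necessary and sufficient for stabilization by deterministic feedback. We then show that this limit can be reached without knowing the process. If the process belongs to a known compact set of stabilizable systems that all satisfy the condition, one digital controller gives exponential stability with linear gain from disturbance and noise. Moreover, one controller, which knows neither the order nor any bound on the process, achieves stability up to this limit for every unstable stabilizable process without imaginary-axis eigenvalues. In the latter setting a linear gain is impossible.

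## I. Introduction

When a feedback loop is closed over a network, an attacker can destabilize it simply by preventing measurements from being delivered. Such Denial-of-Service (DoS) attacks need not obey any statistical law. De Persis and Tesi [2] therefore proposed to constrain only their average frequency and duration. For this model, Feng and Tesi [1] proved that a predictor with state resetting tolerates every frequency and duration that do not allow the attacker to block all transmissions. Their theorem requires that the whole state be measured and that the process matrices be known exactly.

Later work has relaxed these requirements at a price. With partial measurements, the bound of [1] is recovered if the sensor runs an observer [3] or sends a window of past outputs in each packet [5]. For a sensor that sends only its current output, the design based on consecutive successful transmissions gives a sufficient condition that deteriorates with the observability index [3], [4]. Unknown models are treated in [5], using persistently exciting offline data and a known noise bound, and in [6], using state measurements. Quantized output feedback is studied in [7].

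Two other lines of research are relevant here. Jungers, Kundu and Heemels [8] used Skolem's theorem to decide observability and detectability when losses are generated by a finite automaton. Park and Sahai [9] identified the role of roots of unity under random losses. In adaptive control without losses, switching among candidate controllers goes back to Fu and Barmish [10] for compact uncertainty sets, and to Mårtensson [11] and Miller and Davison [12] for unbounded ones.

This paper determines exactly how much DoS can be tolerated with single samples of a partial output. For a stabilizable and detectable process, the bound of [1] survives for all but countably many sampling periods, whatever the observability index. At the remaining periods we compute the exact loss. We also show that no resilience is lost under compact model uncertainty or, for unstable processes without imaginary-axis eigenvalues, when no model is available at all.

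Section II sets up the problem and states the condition. Section III contains the theorems and their proofs. Section IV gives examples, and Section V lists open questions.

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|f\|_1=\int_{\mathbb R}\|f(t)\|dt$, and $*$ is convolution on $\mathbb R$. We write $\#S$ for cardinality, $|S|$ for Lebesgue measure, and $\operatorname{col}$ for vertical stacking. The letter $\gamma$ denotes a positive constant that may change from line to line.

## II. The framework

### A. Process dynamics and network

A *process* $P=(A,B,C)$ is a system
$$\dot x=Ax+Bu+d,\qquad y=Cx+v, \tag{1}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The signal $w=\operatorname{col}(d,v)$ is measurable and bounded, with unknown bound. We call $P$ *stabilizable* if $(A,B)$ is, and *hyperbolic* if $A$ has no eigenvalue on the imaginary axis. A *compact set of processes* is a finite union of compact sets of triples, each of a fixed order, with common $m$ and $p$.

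At each instant $t_k=k\Delta$, $k\in\mathbb N_0$, the sensor attempts to send $y(t_k)$. We set $\sigma_k=1$ if it succeeds and $\sigma_k=0$ otherwise. The signal $y^\circ$ equals $y$ at successful instants and zero elsewhere. As in [1], the actuation channel is not attacked. A *controller* is a deterministic causal map from the received samples and their arrival times to $u$.

### B. Control objective

The closed loop is *stable* if $x$ and $u$ are bounded for every initial state and bounded $w$, and converge to zero whenever $w$ does. For $\lambda>0$ and $t\ge a$, put
$$\omega_\lambda(a,t)=e^{-\lambda(t-a)}\|x(a)\|+\sup_{a\le\tau\le t}e^{-\lambda(t-\tau)}\|w(\tau)\|,$$
$$\nu_\lambda(a,t)=\sup_{a\le\tau<t}e^{-\lambda(t-\tau)}\big(\|u(\tau)\|+\|y^\circ(\tau)\|\big),\qquad \nu_\lambda(a,a)=0 .$$
The controller can compute $\nu_\lambda$. Note that $\omega_\lambda(a,\tau)\le e^{\lambda(t-\tau)}\omega_\lambda(a,t)$ for $a\le\tau\le t$.

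The loop is *exponentially stable with linear gain* if there are $\gamma,\lambda>0$ such that
$$\|x(t)\|+\|u(t)\|\le\gamma\,\omega_\lambda(0,t) \tag{2}$$
for all $t$, $x(0)$ and $w$. This implies stability.

### C. Assumptions: time-constrained DoS

A DoS signal is a finite or infinite sequence of intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n[$. The attempt at $t_k$ fails exactly when $t_k\in\bigcup_nH_n$. Let $n(\tau,t)$ count the $h_n$ in $[\tau,t[$, and let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_nH_n$. We use the model of [1], [2].

**Assumption 1** (DoS frequency). For some $\eta\ge0$ and $\tau_D>\Delta$, and all $t\ge\tau\ge0$,
$$n(\tau,t)\le\eta+(t-\tau)/\tau_D. \tag{3}$$

**Assumption 2** (DoS duration). For some $\kappa\ge0$ and $T>1$, and all $t\ge\tau\ge0$,
$$|\Xi(\tau,t)|\le\kappa+(t-\tau)/T. \tag{4}$$

We denote by $\mathcal D$ the class of DoS signals with given $(\eta,\kappa,\tau_D,T)$. A word in $\{0,1\}^L$ is *admissible* if it equals $(\sigma_k,\dots,\sigma_{k+L-1})$ for some $k$ and some signal in $\mathcal D$. Every string of consecutive letters of an admissible word is admissible.

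### D. Previous work and paper contribution

The result to be improved is the following.

**Theorem 1** ([1, Theorems 2 and 3]). Let $C=I$, and let $(A,B)$ be stabilizable and known. There is a predictor-based controller, analog or digital, that achieves stability for arbitrary $\eta,\kappa$ whenever
$$\frac1T+\frac{\Delta}{\tau_D}<1. \tag{5}$$

Let $F=e^{A\Delta}$. If $(F,C)$ is observable with index $\mu$, waiting for $\mu$ consecutive samples leads to the sufficient condition (see [3], [4])
$$\frac1T+\frac{\mu\Delta}{\tau_D}<1. \tag{6}$$

To state the exact condition, let $X_+$ be the real spectral subspace of $A$ for the eigenvalues with nonnegative real part. Let $N$ be the least positive integer with the following property: if a ratio of two eigenvalues of $F|_{X_+}$ is a root of unity, then it is an $N$-th root of unity. For $\xi\in X_+$ define the $N$-periodic set
$$R(\xi)=\{k\in\mathbb Z:\ CF^j\xi\ne0\text{ for some }j\equiv k \pmod N\}.$$

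For an $N$-periodic set $R\subseteq\mathbb Z$, let $g_1,\dots,g_r$ be the gaps between its consecutive elements over one period, so that $\sum_l g_l=N$. For an integer $c\ge1$, the density of $R+\{0,\dots,c-1\}$ is
$$\varrho_c(R)=\frac1N\sum_{l=1}^r\min\{g_l,c\},\qquad \varrho_c(\emptyset)=0. \tag{7}$$

The exact condition is:
$$\boxed{\ \text{for every }\xi\in X_+\setminus\{0\}\text{ there is an integer }c\ge1\text{ with }\ \frac1T+\frac{c\,\Delta}{\tau_D}<\varrho_c(R(\xi)).\ } \tag{8}$$
Only finitely many sets $R(\xi)$ occur, and only $c\le N$ matters. Hence (8) is a finite combination of linear inequalities in $1/T$ and $\Delta/\tau_D$.

**Proposition 1.** Suppose that $X_+\ne\{0\}$, and let $\Omega$ be the largest imaginary part of an eigenvalue of $A|_{X_+}$.

(a) Condition (8) implies (5). If $(F,C)$ is observable with index $\mu$, then (6) implies (8).

(b) Conditions (8) and (5) are equivalent if $C=I$. They are also equivalent if $(A,C)$ is detectable and no two distinct eigenvalues of $A|_{X_+}$ differ by a rational multiple of $2\pi\mathrm i/\Delta$. The latter requirement excludes at most countably many $\Delta$.

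(c) If $(A,C)$ is detectable, then for every $\Delta$ condition (8) is implied by
$$\frac1T+\frac\Delta{\tau_D}+\frac{\Omega\Delta}{\pi}<1. \tag{9}$$

*Proof.* The first claim in (a) follows from $\varrho_c\le1$. For the second, all gaps of $R(\xi)$ are at most $\mu$, so $\varrho_\mu=1$. If $C=I$, then $R(\xi)=\mathbb Z$, which gives the first claim in (b).

Now let $(A,C)$ be detectable and $\xi\in X_+\setminus\{0\}$. Some component of $Ce^{At}\xi$ has the form $\sum_lp_l(t)e^{\lambda_lt}$, where the $\lambda_l$ are distinct eigenvalues of $A|_{X_+}$, the $p_l$ are polynomials, and $p_1\ne0$. Let $\mathcal I$ be the set of $l$ for which $\lambda_l=\lambda_1+2\pi\mathrm iq_l/(N\Delta)$ with $q_l\in\mathbb Z$.

If $k\notin R(\xi)$, this component vanishes at $(k+Nj)\Delta$ for all $j$. Linear independence of exponential polynomials in $j$ gives
$$\sum_{l\in\mathcal I}p_l(t)\zeta^{q_l}=0\quad\text{for all }t,\qquad \zeta=e^{2\pi\mathrm ik/N}.$$
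Fix $t$ with $p_1(t)\neq0$. The left side is a nonzero Laurent polynomial in $\zeta$ whose exponents differ by at most $N\Omega\Delta/\pi$. So at most $N\Omega\Delta/\pi$ residues are missing from $R(\xi)$, and none is missing if $\mathcal I=\{1\}$. Taking $c=1$ proves (c) and the rest of (b). ∎

Theorem 2 below shows that (8) is necessary and sufficient, even under compact uncertainty. By Proposition 1(b), its special case of one process with $C=I$ recovers the stabilizability asserted in Theorem 1. Theorem 3 treats hyperbolic processes about which nothing else is known.

## III. Main results

Section III-A describes the loss patterns that the attacker can produce. Section III-B builds a predictor that tolerates small model errors. Sections III-C and III-D combine such predictors by switching.

### A. Key lemmas

**Lemma 1.** (a) Let $Z$ be the set of positions of the zeros in an admissible word of length $L$. For every integer $c\ge1$,
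$$\#\big(Z+\{0,\dots,c-1\}\big)\le L\Big(\frac1T+\frac{c\Delta}{\tau_D}\Big)+\frac\kappa\Delta+c(\eta+1). \tag{10}$$

(b) Let $R$ be $N$-periodic, with $1/T+c\Delta/\tau_D\ge\varrho_c(R)$ for all integers $c\ge1$. Then, for suitable $\eta,\kappa$, some signal in $\mathcal D$ blocks every $t_k$ with $k\in R\cap\mathbb N_0$.

*Proof.* (a) The word corresponds to a half-open time interval of length $L\Delta$. By (3), the DoS set has at most $\eta+1+L\Delta/\tau_D$ connected components in this interval. A component of length $\theta$ blocks at most $\theta/\Delta+1$ consecutive attempts, so it contributes at most $\theta/\Delta+c$ to the left side of (10). Sum over the components and use (4).

(b) If $R$ is empty, no attack is needed. Otherwise, we declare each gap of $R$ either *bridged* or *open*. The attacker jams the instants $t_k$, $k\in R$, and all bridged gaps, for $t\geq0$. The $n$-th resulting interval is prolonged by $2^{-n-1}\Delta$ to make it half-open, which adds at most $\Delta$ to the total duration. Each off/on transition after the first follows an open gap.

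Order the gaps as $g_1\le\dots\le g_r$ and put $\alpha=N\Delta/\tau_D$. If $\alpha\ge r$, leave every gap open. There are then at most $\alpha$ transitions per period, and the total duration is finite.

If $\alpha<r$, write $\alpha=q+\theta$ with $q=\lfloor\alpha\rfloor$, and put $c=g_{r-q}$. In the $j$-th period, leave the $q$ largest gaps open. Leave the gap with index $r-q$ open exactly when $\lfloor(j+1)\theta\rfloor>\lfloor j\theta\rfloor$. Bridge all the others. Any $J$ consecutive periods then contain at most $J\alpha+1$ open gaps. Their bridged length, in units of $\Delta$, is at most
$$J\Big(\sum_{l<r-q}g_l+(1-\theta)c\Big)+c=J\big(N\varrho_c(R)-\alpha c\big)+c\le\frac{JN}T+c .$$
An interval $[\tau,t]$ is covered by at most $(t-\tau)/(N\Delta)+2$ consecutive periods. Thus (3) and (4) hold for suitable $\eta,\kappa$. ∎

For a word $\sigma=(\sigma_0,\dots,\sigma_{L-1})$, let $O_\sigma=\operatorname{col}(\sigma_kCF^k)_{k=0}^{L-1}$. We call $\sigma$ *informative* for $P$ if some matrix $\Lambda_\sigma$ satisfies
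$$\|F^L-\Lambda_\sigma O_\sigma\|<1/2. \tag{11}$$
This property is open in $P$. It holds if and only if the restriction of $F^L$ to $\ker O_\sigma$ has norm less than $1/2$. For the "if" part, take $\Lambda_\sigma=F^LO_\sigma^\dagger$, where $\dagger$ denotes the pseudoinverse.

We use the Skolem–Mahler–Lech theorem in the following form [13, Ch. 2]. *Let $\alpha_1,\dots,\alpha_r$, $r\geq1$, be nonzero complex numbers such that no ratio $\alpha_l/\alpha_{l'}$, $l\ne l'$, is a root of unity, and let $p_1,\dots,p_r$ be nonzero polynomials. Then $\sum_lp_l(j)\alpha_l^j=0$ for only finitely many $j\in\mathbb N_0$.* The idea of combining this theorem with compactness of loss sequences comes from [8].

**Lemma 2.** Let $\mathcal P$ be a compact set of processes, each satisfying (8). For any $\eta,\kappa$ there is $L_*$ such that every admissible word of length $L\ge L_*$ is informative for every $P\in\mathcal P$.

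*Proof.* Fix $P\in\mathcal P$. We first claim that, for some $L_0$, the map $O_\sigma$ is injective on $X_+$ for all admissible $\sigma$ of length $L_0$.

Suppose not. A diagonal subsequence gives a unit vector $\xi\in X_+$ and an infinite sequence $\sigma$, all of whose prefixes are admissible, such that $\sigma_kCF^k\xi=0$ for all $k\geq0$. For $k\in R(\xi)$, some component of $j\mapsto CF^{k+Nj}\xi$ is a nonzero exponential polynomial whose bases are eigenvalues of $F^N|_{X_+}$. By the choice of $N$, no ratio of distinct bases is a root of unity, so this component has finitely many zeros in $\mathbb N_0$.

Hence $\sigma_k=0$ for all large $k\in R(\xi)$. Apply (10) to the prefixes of $\sigma$, divide by $L$ and let $L\to\infty$. This gives $\varrho_c(R(\xi))\le1/T+c\Delta/\tau_D$ for every $c$, contradicting (8). The claim follows.

Next, let $\sigma$ be admissible of length $L\ge L_0$, and let $\xi\in\ker O_\sigma$. Write $\xi=\xi_++\xi_-$, with $\xi_+\in X_+$ and $\xi_-$ in the stable subspace. Applying the claim to the last $L_0$ letters of $\sigma$ gives
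$$\|F^{L-L_0}\xi_+\|\le\gamma\|F^{L-L_0}\xi_-\|.$$
Here $\gamma$ is independent of $L$ and $\sigma$, because there are finitely many words of length $L_0$. Thus the norm of $F^L$ on $\ker O_\sigma$ tends to zero as $L\to\infty$, uniformly in $\sigma$. So, for some $L_1$, all admissible words of length $L_1$ are informative for $P$. By openness, they are informative on a bounded neighborhood of $P$.

Consider any process in that neighborhood and an admissible word $\sigma$ of length $L=qL_1+r$, $0\le r<L_1$. Splitting $\sigma$ into subwords gives
$$\|F^L\xi\|\le2^{-q}\|F^r\|\,\|\xi\|,\qquad\xi\in\ker O_\sigma.$$
All sufficiently long admissible words are therefore informative on the whole neighborhood. A finite subcover of $\mathcal P$ completes the proof. ∎

### B. Predictor-based controller with block resetting

Fix a model $\hat P=(\hat A,\hat B,\hat C)$, a gain $K$, a step $\delta=\Delta/b$ with $b\in\mathbb N$, a set $\Sigma\subseteq\{0,1\}^L$, and matrices $\Lambda_\sigma$, with $\Lambda_\sigma=0$ for $\sigma\notin\Sigma$.

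The controller is started at a transmission instant $a$ with $\hat x(a)=0$. Time is divided into *blocks* $[\tau,\tau+L\Delta[$, where $\tau\in a+L\Delta\mathbb N_0$. On a block with word $\sigma$,
$$\begin{aligned}
&\dot{\hat x}=\hat A\hat x+\hat Bu,\qquad u(t)=K\hat x(q\delta)\quad\text{for }t\in[q\delta,(q+1)\delta[,\\
&\hat x(\tau+L\Delta)=\hat x\big((\tau+L\Delta)^-\big)+\Lambda_\sigma\operatorname{col}\big(\sigma_k\,(y-\hat C\hat x)(\tau+k\Delta)\big)_{k=0}^{L-1}.
\end{aligned}\tag{12}$$
Only the values $\hat x(q\delta)$ are needed, so the controller is digital. It differs from the digital predictor of [1] in resetting once per block, using all the samples received in that block.

**Lemma 3.** Let $P$ be stabilizable, and let $\Sigma$ be a nonempty set of words of length $L$ that are informative for $P$. There exist $b$, rational matrices $K$ and $\Lambda_\sigma$, a neighborhood $\mathcal U$ of $P$, and rational constants $\Gamma\ge1$, $\lambda>0$ with the following property.

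Let the process and the model lie in $\mathcal U$, and suppose that all blocks ending strictly before $t$ have words in $\Sigma$. Then, under (12),
$$\|x(t)\|+\|u(t)\|+\|y^\circ(t)\|\le\Gamma\,\omega_\lambda(a,t), \tag{13}$$
and, under an arbitrary input,
$$\|x(t)\|\le\Gamma\big(\nu_\lambda(a,t)+\omega_\lambda(a,t)\big). \tag{14}$$

*Proof.* Choose rational $K$ with $A+BK$ Hurwitz, and rational $\Lambda_\sigma$ satisfying (11). For large $b$, the matrix
$$S=e^{A\delta}+\int_0^\delta e^{A\tau}d\tau\,BK=I+\delta(A+BK)+O(\delta^2)$$
is Schur stable.

Suppose first that process and model both equal $P$ and that $w=0$. With $e=x-\hat x$, one block acts by
$$e\mapsto(F^L-\Lambda_\sigma O_\sigma)e,\qquad \hat x\mapsto S^{bL}\hat x+\Lambda_\sigma O_\sigma e .$$
Take a norm $\|\cdot\|_*$ in which $S^{bL}$ is a strict contraction, and take $\theta>0$ with $\|\Lambda_\sigma O_\sigma e\|_*\le\theta\|e\|/4$ for all $\sigma\in\Sigma$. These finitely many block maps are strict contractions in the common norm $\|\hat x\|_*+\theta\|e\|$. By continuity, they remain uniform contractions when process and model range over a small bounded neighborhood $\mathcal U$.

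A nonzero $w$ adds a term bounded by $\gamma\sup\|w\|$ over the block. Inside a block, all signals are bounded linearly by the state $(x,\hat x)$ at its start and by $w$ up to the current time, whatever the word. Summing a geometric series gives (13) for small $\lambda$.

For (14), shrink $\mathcal U$ so that (11) holds on it with the same $\Lambda_\sigma$. On a block starting at $\tau$, the vector $O_\sigma x(\tau)$ differs from the stacked samples of $y^\circ$ by at most $\gamma\sup(\|u\|+\|w\|)$. Writing $F^L=(F^L-\Lambda_\sigma O_\sigma)+\Lambda_\sigma O_\sigma$, we obtain
$$\|x(\tau+L\Delta)\|\le\tfrac12\|x(\tau)\|+\gamma\sup_{[\tau,\tau+L\Delta[}\big(\|u\|+\|y^\circ\|+\|w\|\big).$$
Iterate this inequality, and use (1) on the last block. ∎

### C. Controller for a compact set of processes

**Theorem 2.** Let $\mathcal P$ be a compact set of stabilizable processes.

(a) There is a digital controller, depending only on $\mathcal P$ and $\Delta$, with the following property. Let $\tau_D,T$ be such that every $P\in\mathcal P$ satisfies (8), and let $\eta,\kappa$ be arbitrary. Then there are $\gamma,\lambda>0$ such that (2) holds for all $P\in\mathcal P$ and all DoS signals in $\mathcal D$.

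(b) If a process $P$ violates (8), then for suitable $\eta,\kappa$ there is a signal in $\mathcal D$ under which no controller stabilizes $P$, even if it is designed with knowledge of $P$ and of that signal.

*Proof.* We begin with (b). Let $\xi$ violate (8), and apply Lemma 1(b) to $R(\xi)$. Then $CF^k\xi=0$ at every successful attempt. Take $w=0$. By causality, the initial states $0$ and $\xi$ produce the same received samples and the same input. The two trajectories differ by $e^{At}\xi$, which does not tend to zero. Hence they cannot both converge to zero.

For (a), the controller runs through *stages* $L=1,2,\dots$, starting at time $0$. Let $\Sigma_L$ be the set of words of length $L$ that are informative for all $P\in\mathcal P$. Stage $L$ uses blocks of length $L\Delta$. It ends at the end of its first block whose word is not in $\Sigma_L$. If $\Sigma_L$ is empty, the stage lasts one block and uses $u=0$.

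Otherwise, following the covering idea of [10], cover $\mathcal P$ by finitely many neighborhoods $\mathcal U_1,\dots,\mathcal U_J$ from Lemma 3, with $\Sigma=\Sigma_L$. Let $\mathcal K_1,\dots,\mathcal K_J$ be the controllers (12) whose models are the centers of these neighborhoods. Take common constants $\Gamma,\lambda$, and choose a multiple $\ell$ of $L\Delta$ with
$$(1+\Gamma^2)e^{-\lambda\ell}\le1/4.$$

Let the stage start at $a$, and put
$$a_j=a+j\ell,\qquad \nu_j=\nu_\lambda(a,a_j),\qquad \omega_j=\omega_\lambda(a,a_j).$$
Begin with $\mathcal K_1$. At $a_{j+1}$, keep the current controller if $\nu_{j+1}\le\nu_j/2$. Otherwise *dismiss* it and select the next one in cyclic order. In both cases, restart from $\hat x=0$.

We now estimate the signals while the stage lasts. By (14), $\|x(a_j)\|\le\Gamma(\nu_j+\omega_j)$. The controllers are linear and finite in number, and $\mathcal P$ is bounded. So there is $D\ge1$ such that, whichever controller is active, for $t\in[a_j,a_{j+1}[$,
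$$\|x(t)\|+\|u(t)\|+\|y^\circ(t)\|\le D\big(\nu_j+\omega_\lambda(a,t)\big),\qquad \nu_{j+1}\le D(\nu_j+\omega_{j+1}). \tag{15}$$

Fix $r$ such that the true process lies in $\mathcal U_r$. If $\mathcal K_r$ is active on $[a_j,a_{j+1}[$, then (13) gives
$$\nu_{j+1}\le e^{-\lambda\ell}\nu_j+\Gamma\big(e^{-\lambda\ell}\|x(a_j)\|+\omega_{j+1}\big)\le\tfrac14\nu_j+2\Gamma^2\omega_{j+1}.$$
If it is nevertheless dismissed, then $\nu_j<2\nu_{j+1}$, and so $\nu_{j+1}\le4\Gamma^2\omega_{j+1}$.

Given $l$, let $i\le l$ be the last index such that $\mathcal K_r$ is dismissed at $a_i$, with $i=0$ if there is none. In either case $\nu_i\le4\Gamma^2\omega_i$. Because the order is cyclic, at most $J-1$ dismissals occur at $a_{i+1},\dots,a_l$. At each of the other steps, $\nu$ is at least halved. With (15), this yields
$$\nu_l\le4\Gamma^2(2D)^J\sum_{j=i}^l2^{-(l-j)}\omega_j .$$

Take $0<\lambda'<\min\{\lambda,(\ln2)/\ell\}$. Since $\omega_j\le e^{\lambda'\ell(l-j)}\omega_{\lambda'}(a,a_l)$, we get $\nu_l\le\gamma\,\omega_{\lambda'}(a,a_l)$. Then (15) gives
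$$\|x(t)\|+\|u(t)\|\le\gamma\,\omega_{\lambda'}(a,t)$$
throughout the stage, with constants depending only on $\mathcal P$, $\Delta$ and $L$. By continuity, the bound on $x$ also holds at the end of the stage. A stage with $\Sigma_L=\emptyset$ trivially obeys a bound of the same form.

By Lemma 2, stage $L_*$ never ends if it is reached. Chaining at most $L_*$ such estimates, with the smallest of their rates, proves (2). ∎

**Remark 1.** Compactness cannot simply be dropped, even without DoS. Suppose that a controller achieves (2) for the scalar process $(-1,0,1)$. With $x(0)=0$ and $d=0$, every finite sequence of samples can be produced by noise alone. The controller must therefore always satisfy
$$|u(t)|\le\gamma\max_{t_k\le t}|y(t_k)|.$$
Apply it to the process $(\alpha,1,1)$ with $\alpha>\gamma$, $x(0)=1$ and $w=0$. By induction,
$$x(t_{k+1})\ge\big[1+(1-\gamma/\alpha)(e^{\alpha\Delta}-1)\big]x(t_k),$$
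so the state diverges. Both processes are hyperbolic. Hence the stability in Theorem 3 below cannot be strengthened to (2), even with process-dependent constants.

### D. Controller without a process model

A search through countably many controllers with growing thresholds, in the spirit of [11], [12], keeps signals bounded. However, it may settle on a controller that does not make them converge. We avoid this by probing the process and by letting the thresholds move down as well as up.

For a hyperbolic process, let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $A$. Put
$$G(t)=\begin{cases}e^{At}\Pi_-,&t\ge0,\\-e^{At}\Pi_+,&t<0,\end{cases}\qquad g=CGB.$$
The kernel $G$ decays exponentially in both directions, locally uniformly in $A$. For a bounded input, $G*(Bu)$ is the unique solution of $\dot x=Ax+Bu$ that is bounded on $\mathbb R$. We write $\hat G,\hat g$ for the kernels of a model.

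*Candidates.* A candidate consists of a controller (12) and constants $\Gamma\ge1$, $\lambda>0$, $M$, with all matrix entries and these three constants rational, such that:

- the model $\hat P$, of any order, is hyperbolic;
- $\Sigma$ is nonempty and does not contain the all-zero word;
- estimate (13) holds, in the sense of Lemma 3, when the process is $\hat P$ itself;
- with $\beta=8pmL^2$,
$$M\ge\beta\big(1+2\Gamma(1+\|\hat g\|_1)\big). \tag{16}$$

There are countably many candidates. Some have $\hat C=0$: apply Lemma 3 to $(-1,0,0)$ with $L$ large.

*Rungs.* Assign a candidate to each $k\in\mathbb Z$, called a rung, so that every candidate occurs on infinitely many positive and infinitely many negative rungs. Define positive numbers $s_k,E_k$ recursively in both directions by
$$s_0=1,\qquad E_k=s_k\big(2+M_k(1+\|\hat g_k\|_1)\big),\qquad s_k=(|k|+1)E_{k-1}. \tag{17}$$
Then $E_k\ge2E_{k-1}$. In particular, $E_k\to0$ as $k\to-\infty$ and $s_k\to\infty$ as $k\to\infty$.

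*Probe.* Consider all step functions on intervals $[0,l\Delta[$, $l\in\mathbb N$, with breakpoints in $\Delta\mathbb Q$ and rational values in the closed unit ball of $\mathbb R^m$. Let $\varphi$ be zero for $t<0$, and for $t\geq0$ a concatenation in which each of these functions occurs infinitely often.

Then $\varphi$ vanishes on arbitrarily long intervals of positive times. Moreover, every measurable $\psi:\mathbb R\to\mathbb R^m$ with $\sup\|\psi\|\le1$ is an $L^1_{\rm loc}$ limit of translates $\varphi(\cdot+q_j\Delta)$, with integers $q_j\to\infty$.

*Supervisor.* Operation is divided into *visits*, numbered $i=1,2,\dots$. The first is to rung $0$ at time $0$. Suppose that visit $i$ is to rung $k$ and starts at time $a$. Using the candidate of that rung, define on $\mathbb R$
$$u^*(t)=Ms_k\,\varphi(t-a-i\Delta),\qquad x^*=\hat G*(\hat Bu^*),\qquad y^*=\hat Cx^*.$$
These signals are known at time $a$. Start the candidate's controller (12) at $a$, feed it the received samples of $\tilde y=y-y^*$, and call its output $\tilde u$. Apply $u=u^*+\tilde u$.

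At each transmission instant $t\ge a$, before applying further input, perform the following tests.

- **(U)** Move to rung $k+1$ if a block has just ended with a word outside $\Sigma$, if a sample is received with $\|\tilde y(t)\|>s_k$, or if $\|\tilde u\|$ would exceed $s_k$ somewhere on $[t,t+\Delta[$. The last event can be decided at time $t$, by (12).
- **(D)** Otherwise, move to rung $-i$ if $t\ge a+i\Delta$ and $\|u\|+\|y^\circ\|\le E_{-i}$ on $[t-i\Delta,t[$.

After a move, visit $i+1$ starts at the same instant. A visit can end at its starting instant only through the test on $\tilde y$ in (U). A rung with $\hat C=0$ and large $s_k$ passes that test, so only finitely many moves occur at each instant. If $k(t)$ is the rung in force after these moves, then
$$\|u(t)\|+\|y^\circ(t)\|\le E_{k(t)}\qquad\text{for all }t\ge0. \tag{18}$$

**Lemma 4.** Let the process be hyperbolic, let $x$ be bounded and let $w\to0$. Then every visit ends.

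*Proof.* Suppose that visit $i$, to rung $k$, lasts forever. Below, $\Gamma,\lambda,L,M$ are those of its candidate. Extend $u$ and $d$ by zero to negative times, and put $\tilde u=u-u^*$ on all of $\mathbb R$. These signals are bounded. Since $x$ is bounded,
$$x(t)=e^{At}\Pi_-x(0)+\big(G*(Bu+d)\big)(t),\qquad t\ge0.$$
With $f=g-\hat g$, it follows that, as $t\to\infty$,
$$\tilde y=f*u+\hat g*\tilde u+o(1). \tag{19}$$

*Step 1: $\Gamma\|f\|_1\le1/2$.* We may assume $\|f\|_1>0$. Since (U) never occurs, (19) gives, at successful instants,
$$\|(f*u^*)(t)\|\le s_k\big(1+\|\hat g\|_1+\|f\|_1\big)+o(1). \tag{20}$$

The attacker chooses which samples arrive, so we need a probe whose response is large at $2L$ consecutive instants. We obtain it from an elementary weak form of the plank theorem [14].

Choose an entry $f_0$ of $f$ with $\|f_0\|_1\ge\|f\|_1/(pm)$. Let $\psi$ be zero except in the input coordinate of that entry, where it equals
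$$\frac1{2L}\sum_{l=0}^{2L-1}\theta_l\operatorname{sign}f_0(l\Delta-t).$$
Take the $\theta_l$ independent and uniform on $[-1,1]$. The corresponding output coordinate of $(f*\psi)(l\Delta)$ is affine in $\theta_l$, with slope $\|f_0\|_1/(2L)$. Its modulus is therefore below $\|f_0\|_1/(8L^2)$ with probability at most $1/(4L)$. By the union bound, some $\psi$ with $\sup\|\psi\|\le1$ satisfies
$$\|(f*\psi)(l\Delta)\|\ge\|f\|_1/\beta,\qquad l=0,\dots,2L-1 .$$

Along suitable translates by multiples of $\Delta$ tending to infinity, $u^*$ converges boundedly in $L^1_{\rm loc}$ to $Ms_k\psi$. The translates of $f*u^*$ then converge pointwise to $Ms_k\,f*\psi$. Any $2L$ consecutive attempts during the visit contain a full block, and hence a success. Thus (20) gives
$$M\|f\|_1/\beta\le1+\|\hat g\|_1+\|f\|_1 ,$$
and (16) proves the claim.

*Step 2: (D) occurs.* The bounded signal $z=\hat G*(\hat B\tilde u)$ solves $\dot z=\hat Az+\hat B\tilde u$. By (19), $\tilde y=\hat Cz+\tilde v$, where $\tilde v=f*u+o(1)$ is bounded. So the candidate's controller is in closed loop with its own model, under measurement noise $\tilde v$. By (13),
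$$\|\tilde u(t)\|+\|\tilde y^\circ(t)\|\le\Gamma e^{-\lambda(t-a)}\|z(a)\|+\Gamma\sup_{a\le\tau\le t}e^{-\lambda(t-\tau)}\|\tilde v(\tau)\|. \tag{21}$$

Let $\bar t_j\to\infty$ be midpoints of intervals, of lengths tending to infinity, on which $u^*=0$. For a bounded signal $\chi$ put
$$\langle \chi\rangle=\sup_{\ell>0}\ \limsup_{j\to\infty}\ \sup_{|t-\bar t_j|\le\ell}\|\chi(t)\|.$$
Truncating the integrable kernels shows that $\langle y^*\rangle=0$ and
$$\langle\tilde v\rangle\le\|f\|_1\langle u\rangle=\|f\|_1\langle\tilde u\rangle.$$
Truncating the supremum in (21) and using Step 1, we get
$$\max\{\langle\tilde u\rangle,\langle\tilde y^\circ\rangle\}\le\Gamma\langle\tilde v\rangle\le\tfrac12\langle\tilde u\rangle .$$
Hence $\langle u\rangle=\langle y^\circ\rangle=0$. Since $i$ is fixed, (D) occurs near $\bar t_j$ for large $j$, a contradiction. ∎

**Theorem 3.** The controller above depends only on $m$, $p$ and $\Delta$. It makes the closed loop stable for every stabilizable hyperbolic process, of any order, and every DoS signal satisfying Assumptions 1 and 2 with arbitrary $\eta,\kappa$ and with $\tau_D,T$ satisfying (5) and (8). If $A$ is not Hurwitz, (5) follows from (8), and (8) cannot be weakened.

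*Proof.* The last sentence follows from Proposition 1(a) and Theorem 2(b). Fix the process $P$ and the class $\mathcal D$.

*Step 1: a matched candidate.* By Lemma 2, and by (10) with $c=1$ together with (5), there is $L$ such that all admissible words of length $L$ are informative and nonzero. Apply Lemma 3 to $P$ and this set of words. From now on, $\Gamma,\lambda$ are the resulting constants. In particular, (14) holds with $a=0$ for all $t$.

Shrink $\mathcal U$ so that its members are hyperbolic, with $\|\hat G\|_1$ uniformly bounded. Fix a rational $M$ satisfying (16) on all of $\mathcal U$. Every rational model $\hat P\in\mathcal U$ now defines a candidate. During a visit to a rung $k$ carrying it, $x-x^*$ obeys (1) with input $\tilde u$, output $\tilde y$, and disturbance and noise
$$\tilde w=w+\operatorname{col}\big((A-\hat A)x^*+(B-\hat B)u^*,\ (C-\hat C)x^*\big).$$
We have $\|u^*\|+\|x^*\|\le\gamma s_k$, uniformly over $\mathcal U$. So we can fix $\hat P$ close enough to $P$ that $\Gamma\|\tilde w-w\|\le s_k/4$, independently of $k$. Call the rungs carrying this candidate *matched*.

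During visit $i$, the signal $u^*$ vanishes before $a+i\Delta$, and hence
$$\|x^*(a)\|\le Ms_k\|\hat B\|\int_{-\infty}^{-i\Delta}\|\hat G(t)\|dt .$$
Thus $\Gamma\|x^*(a)\|\le s_k/4$ for all $i\ge i_0$, with $i_0$ independent of $k$. By (13), a visit with number $i\ge i_0$ to a matched rung $k$ cannot end by (U) if
$$\Gamma\Big(\|x(a)\|+\sup_{t\ge a}\|w(t)\|\Big)\le s_k/2. \tag{22}$$
Upward moves have unit size, so such a rung cannot be crossed as long as (22) holds at each entry.

*Step 2: boundedness.* Let $k\ge\max\{i_0,1\}$ be matched. Every visit to $k$ has number greater than $k$. Consider such a visit, starting at $a$, and suppose that no higher rung has been visited yet.

All earlier visits to $k$ then ended by (D). During the last $k\Delta$ time units of each of them, $\|u\|+\|y^\circ\|\le E_{k-1}$. With (18), this gives
$$\nu_\lambda(0,a)\le E_{k-1}+e^{-\lambda k\Delta}E_k .$$
The ratio $E_k/s_k$ is the same on all matched rungs. By (17), the right side is therefore $o(s_k)$ as $k\to\infty$ along matched rungs. Also, $\omega_\lambda(0,a)\le\|x(0)\|+\sup\|w\|$.

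By (14), condition (22) holds at all these entries once $k$ is large enough. By induction, such a rung is never exceeded. Hence $\|u\|+\|y^\circ\|$ is bounded, say by $\bar E$, and $x$ is bounded by (14).

*Step 3: convergence.* Let $w\to0$. By Lemma 4 there are infinitely many visits. The rungs visited are bounded above, so (D) occurs infinitely often, at times tending to infinity.

Fix a matched rung $k<0$ with $|k|+1\ge4\Gamma^2$, so that $\Gamma^2E_{k-1}\le s_k/4$. Take a visit with number $j\ge\max\{i_0,|k|+1\}$ that ends by (D). This move leads below rung $k$.

Consider a later visit to $k$, starting at $a$, and suppose that no rung above $k$ has been visited since that move. The most recent move (D) ended a visit with number at least $j$, and only rungs below $k$ have been in force since then. Consequently
$$\nu_\lambda(0,a)\le E_{k-1}+e^{-\lambda j\Delta}\bar E .$$
By (14), the left side of (22) is at most
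$$\frac{s_k}4+\Gamma^2e^{-\lambda j\Delta}\bar E+\Gamma^2\omega_\lambda(0,a)+\Gamma\sup_{t\ge a}\|w(t)\|.$$
For large $j$ this is at most $s_k/2$, for all such $a$. By induction, rung $k$ is never exceeded after visit $j$.

Since $k$ can be taken arbitrarily negative, (18) shows that $u$ and $y^\circ$ tend to zero. By (14), so does $x$. ∎

**Remark 2.** Theorem 3 is an existence result. It concerns $x$ and $u$, while the counters of the supervisor may grow without bound. We make no claim about the size of transients or the computational cost.

## IV. Examples

*Partial measurements.* Let $\alpha,\Omega>0$ and
$$A=\begin{bmatrix}\alpha&\Omega\\-\Omega&\alpha\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Then $CF^k\xi=e^{\alpha k\Delta}\|\xi\|\cos(k\Omega\Delta-\theta)$, where $\theta$ is the polar angle of $\xi$. If $\Omega\Delta/\pi$ is irrational, the exact condition is (5).

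If $\Omega\Delta=\pi/q$ with an integer $q\ge2$, then $N=q$. Each $R(\xi)$ is either $\mathbb Z$ or $\mathbb Z$ with one residue class removed. In the latter case $\varrho_1=1-1/q$ and $\varrho_2=1$, so the exact condition is
$$\frac1T+\frac\Delta{\tau_D}+\min\Big\{\frac\Delta{\tau_D},\frac1q\Big\}<1 .$$
For $\Delta/\tau_D\ge1/q$ this coincides with (9). The constant $1/\pi$ in (9) is therefore optimal. (Zero-counting bounds of a similar kind were used for irregular sampling in [15].)

For instance, take $\Delta=0.1$, $\Omega=\pi$ and $\tau_D=0.25$.

| Condition | Tolerated fraction of time under DoS |
|---|---|
| Consecutive samples, (6) | $1/T<0.2$ |
| Exact limit with this output, (8) | $1/T<0.5$ |
| Full state measured, (5) | $1/T<0.6$ |

By Proposition 1(c) and Theorem 2, a single controller tolerates every $1/T<0.5$ for all $\alpha\in[0.5,2]$ and $\Omega\in[1,\pi]$.

*Model error.* Let $\dot x=\alpha x+u$ and $y=x$, with $\alpha>0$. Use the analog predictor of [1] with a model $\hat\alpha\ne\alpha$ and gain $-(\hat\alpha+1)$. For an integer $q\ge2$, the attack
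$$H_n=[(nq+1)\Delta,\ (nq+q-\tfrac12)\Delta[$$
lets every $q$-th sample through. It satisfies (5), with left side $1-1/(2q)$. Between two successes, the state is multiplied by
$$\frac{(\alpha-\hat\alpha)e^{\alpha q\Delta}+(\hat\alpha+1)e^{-q\Delta}}{\alpha+1}.$$
This exceeds one in modulus for large $q$, however small the model error. In contrast, the controller of Theorem 2 tolerates every attack satisfying (5), for $\alpha$ in any prescribed compact interval.

## V. Concluding remarks

Condition (8) is the exact limit of deterministic output feedback under DoS on the measurement channel, when single samples are sent periodically. It is attained with linear gain on compact sets of stabilizable processes. It is also attained without any model, though necessarily without linear gain, on the class of unstable stabilizable hyperbolic processes.

Two questions remain open. Theorem 2 allows imaginary-axis eigenvalues, but we do not know whether Theorem 3 extends to them. Also, the block length in Lemma 2 comes from a compactness argument. Explicit bounds on it would be a first step towards quantitative performance guarantees.
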